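\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\newcommand{\wt}{\widetilde}
\newcommand{\vep}{\varepsilon}
\newcommand{\bfa}{{\bf a}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Efficiency of trigonometrically approximated MLE]
{A necessary and sufficient condition for efficiency of trigonometrically approximated maximum likelihood estimation for stable law}
\author{Claude}
\date{Autonomous unpublished manuscript}

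\begin{abstract}
The trigonometrically approximated maximum likelihood estimator for $\alpha$-stable laws is studied on arbitrary grids of evaluation points of the characteristic function.
Matsui and Sueishi proved its efficiency for equally spaced grids whose size grows faster than $n^{3/2+1/\alpha}$, where $n$ is the sample size.
We show that it is asymptotically equivalent to the maximum likelihood estimator whenever the grids become dense in $(0,\infty)$, at any speed and with any spacing.
The condition is also necessary, provided that the points do not all escape to zero or infinity.
More generally, we obtain a stochastic expansion which is uniform over non-degenerate grids, and identify all the resulting limit laws.
If the limit of the grids omits an interval, then every nonzero linear combination of the parameters is estimated inefficiently.
The same limit laws hold for the local generalized method of moments estimator with a model-based weight matrix.
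\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
This paper determines which evaluation points of the characteristic function (ch.f.) make the trigonometrically approximated maximum likelihood estimation (TMLE) of a stable law efficient.
In this method, due to Matsui and Sueishi \cite{ms}, the score in the likelihood equation is replaced by its projection on finitely many sines and cosines.
The projection can be computed from the ch.f., so the stable density is never evaluated.
The approximation of the score comes from Brant \cite{brant}, and likelihood theory on a finite-dimensional linear space was developed earlier by Kagan \cite{kagan}.
The user has to choose the set of frequencies, which we call the grid.

We first recall what is known about this choice.
Feuerverger and McDunnough \cite{fm} showed that the asymptotic variance of a generalized method of moments (GMM) estimator on a fixed grid approaches the Cram\'er--Rao bound when the grid is made fine and long.
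Kunitomo and Owada \cite{ko} treated the empirical likelihood estimator with $O(n^{1/3-\eta})$ points in a fixed interval, where $n$ is the sample size, and enlarged the interval in a second limit.
Carrasco and Florens \cite{cf00} used a continuum of moment conditions together with a regularization.
In \cite{cf14} they showed that a given family of moment conditions yields the efficient variance exactly when the score belongs to its closed linear span.
This criterion concerns the variance for a given family. It does not describe the roots of an unregularized equation whose grid changes with $n$.

The closest result, and to our knowledge the best one available for TMLE, is \cite[Theorem 3.6]{ms}.
It concerns the grid $\{\tau,2\tau,\ldots,k\tau\}$ and states that the TML estimator is asymptotically equivalent to the maximum likelihood (ML) estimator if
\begin{equation}
\label{cond:ms}
n^{1/2}\big\{\tau^{\alpha_0}\log (1/\tau)+(\tau^{2+\alpha_0+\delta}k)^{-1/2}\big\}\to0 ,
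\end{equation}
where $\alpha_0$ is the true index and $\delta>0$ is small.
The condition involves an unknown parameter, and it forces $k/n^{3/2+1/\alpha_0}\to\infty$, hence $k/n^2\to\infty$.
In contrast, the simulations in \cite{ms} show high efficiency with $k=101$ and $n=1000$.

We replace \eqref{cond:ms} by the exact condition, namely that the grids become dense in $(0,\infty)$.
For equally spaced points this means $\tau\to0$ and $k\tau\to\infty$.
No rate in $n$ is required, $\alpha_0$ does not appear, and the points may be irregularly spaced and arbitrarily close to each other.
The condition is necessary as soon as each grid has a point in a fixed compact subset of $(0,\infty)$.
We also find the limit law for non-degenerate grids which do not become dense.
Finally, we treat the explicit GMM estimator, whose efficiency on growing grids was left open in \cite[Remark 3.8]{ms}, and prove efficiency for the minimizer in a fixed neighborhood of the true parameter.

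The main difficulty is caused by the unknown index.
The projection is a contraction in $L^2$ of the law at which it is computed, but the data follow another law, and the two $L^2$ norms are not equivalent if the indices differ.
We prove that the projection remains bounded under a small change of the tail exponent, with a bound that does not depend on the grid.
In the Fourier domain this is a stability property of kernel interpolation outside its native space; results of that kind for well separated points are due to Narcowich et al.\ \cite{nww}.
Our argument combines two classical ideas.
One is piecewise linear interpolation in fractional Sobolev spaces (see, e.g.\ \cite{bb}).
The other is analytic perturbation along a scale of spaces, as in \v{S}ne\u{\i}berg \cite{sneiberg}, which we carry out by conjugating with a weight in the manner of Combes and Thomas \cite{ct}.
Necessity rests on a different fact: the Fourier transform of a stable score is real analytic away from the origin.

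Section \ref{sec:tmle} defines the estimators on a general grid.
The uniform expansion is stated in Subsection \ref{subsec:uniform}.
The limit laws and the main result (Theorem \ref{thm:main}) are given in Subsection \ref{subsec:varying}, where they are also compared with earlier results.
The proofs for these two subsections are in Appendices \ref{app:A} and \ref{app:B}, respectively.

\section{Trigonometrically approximated maximum likelihood estimation on a general grid}
\label{sec:tmle}
\subsection{Preliminary}
Let $\theta=(\mu,\sigma,\alpha,\beta)^\top$ range over $\mathring\Theta=\R\times(0,\infty)\times(0,2)\times(-1,1)$.
As in \cite{ms}, the stable law $P_\theta$ is taken in the continuous parametrization. For $u>0$ its ch.f.\ is
\begin{equation}
\label{chf}
\varphi(u;\theta)=\exp\{i\mu u-\psi(\sigma u)\},\qquad
\psi(u)=u^\alpha+i\beta\tan\frac{\pi\alpha}{2}\,(u-u^\alpha),
\end{equation}
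with the limiting form $\psi(u)=u+i(2\beta/\pi)u\log u$ at $\alpha=1$.
We write $f(x;\theta)$ for the density, $f_\theta$ for its gradient in $\theta$, $S=f_\theta/f$ for the score and $I(\theta)$ for the Fisher information matrix.
The inner product and norm of the complex space $L^2(P_\theta)$ are $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$.
Euclidean norms and the corresponding matrix norms are denoted by $|\cdot|$, and $\bar B_\delta(\theta_0)=\{\theta:|\theta-\theta_0|\le\delta\}$.

The observations $X_1,\ldots,X_n$ are i.i.d.\ with law $P_{\theta_0}$.
We fix a compact set $C\subset\mathring\Theta$ with $\theta_0$ in its interior, and denote by $\tilde\theta_n$ the ML estimator over $C$.
By Matsui \cite[Theorem 3.1]{matsui}, which extends DuMouchel \cite{dumouchel} to this parametrization, $I(\theta_0)$ is non-singular and
\begin{equation}
\label{mle}
\sqrt n\,(\tilde\theta_n-\theta_0)=I(\theta_0)^{-1}\frac1{\sqrt n}\sum_{j=1}^nS(X_j;\theta_0)+o_p(1).
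\end{equation}

\subsection{Trigonometrically approximated score}
A grid is a non-empty finite set $U=\{u_1,\ldots,u_k\}\subset(0,\infty)$. Grids are non-random unless stated otherwise. Put
\[
g(x)=(\cos u_1x,\ldots,\cos u_kx,\sin u_1x,\ldots,\sin u_kx)^\top .
\]
Let $\gamma(\theta)$ and $\Sigma(\theta)$ be the mean and the covariance matrix of $g(X)$ under $P_\theta$, and let $\gamma_\theta(\theta)$ be the $4\times2k$ matrix of derivatives of $\gamma$.
All three are explicit in terms of \eqref{chf}.
By \cite[Lemma 2.2]{ms}, $\Sigma(\theta)$ is positive definite, and $\gamma_\theta(\theta)$ has rank $4$ if $k\ge2$.
The approximated score and its covariance matrix are
\begin{equation}
\label{tsf}
\wt S_U(x;\theta)=\gamma_\theta(\theta)\Sigma(\theta)^{-1}(g(x)-\gamma(\theta)),\qquad
\wt I_U(\theta)=\gamma_\theta(\theta)\Sigma(\theta)^{-1}\gamma_\theta(\theta)^\top .
\end{equation}
A TML estimator is a zero of $\wt S_{U,n}(\theta)=n^{-1}\sum_{j=1}^n\wt S_U(X_j;\theta)$.

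Write $e_u(x)=e^{iux}$, and let $V_U$ be the complex linear span of the functions $e_\lambda$ with $\lambda\in\Lambda=U\cup\{0\}\cup(-U)$.
Let $\Pi_{U,\theta}$ be the orthogonal projection of $L^2(P_\theta)$ on $V_U$. It maps real functions to real functions.
Since the score is centered, $\wt S_U(\cdot;\theta)=\Pi_{U,\theta}S(\cdot;\theta)$ elementwise.
In particular, $\wt I_U$ increases with $U$, and $I-\wt I_U$ is the covariance matrix of $S-\wt S_U$.

Four parameters cannot be estimated from a single frequency. For $R>1$ we therefore define
\[
\cU_R=\big\{U:\ \text{there are } u,u'\in U\cap[1/R,R] \text{ with } |u-u'|\ge1/R\big\}.
\]
The number and the positions of the remaining points are unrestricted.

\subsection{Relation to the explicit GMM estimator}
Let $\vartheta_n$ be a consistent preliminary estimator, for example that of McCulloch \cite{mcculloch} in its range of validity, and let $\bar g_n=n^{-1}\sum_{j=1}^ng(X_j)$.
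The explicit GMM estimator of \cite[Section 2.3]{ms} is based on the criterion
\begin{equation}
\label{gmm}
G_n(\theta)=(\bar g_n-\gamma(\theta))^\top\Sigma(\vartheta_n)^{-1}(\bar g_n-\gamma(\theta)).
\end{equation}
To treat both methods together, we put
\begin{equation}
\label{Psi}
\Psi(x;\theta,\vartheta)=\gamma_\theta(\theta)\Sigma(\vartheta)^{-1}(g(x)-\gamma(\theta)),\qquad
\Psi_n(\theta,\vartheta)=\frac1n\sum_{j=1}^n\Psi(X_j;\theta,\vartheta).
\end{equation}
Then $\wt S_{U,n}(\theta)=\Psi_n(\theta,\theta)$, while the gradient of $G_n$ is $-2\Psi_n(\theta,\vartheta_n)$.

\section{Asymptotics of TMLE with arbitrary evaluation points}
\label{sec:asymptotics}
We begin with a finite sample result whose constants do not depend on the grid. We then let the grid vary with $n$.

\subsection{Asymptotics of TMLE uniformly in the points}
\label{subsec:uniform}
In \cite[Section 4]{ms} the estimator is computed by the method of scoring. With unit step length this is the iteration of
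\[
\Phi(\theta)=\theta+\wt I_U(\theta)^{-1}\wt S_{U,n}(\theta).
\]

\begin{theorem}
\label{thm:uniform}
Given $C$ and $R>1$, there are constants $\delta,c>0$ with the following property.
For every $\theta_0\in C$, $U\in\cU_R$ and $n\ge1$ there is an event $D_n$ with $\P_{\theta_0}(D_n)\ge1-c/n$ such that:\\
$(\mathrm{i})$ On $D_n$, the function $\wt S_{U,n}$ has exactly one zero $\hat\theta_n$ in $\bar B_\delta(\theta_0)$.
Moreover, $\Phi$ maps this ball into itself and satisfies $|\Phi(\theta)-\hat\theta_n|\le|\theta-\hat\theta_n|/2$ there.\\
$(\mathrm{ii})$ We have
\begin{equation}
\label{expansion}
\E_{\theta_0}\bigg[\,\Big|\sqrt n\,(\hat\theta_n-\theta_0)-\wt I_U(\theta_0)^{-1}\frac1{\sqrt n}\sum_{j=1}^n\wt S_U(X_j;\theta_0)\Big|\,{\bf 1}_{D_n}\bigg]\le\frac c{\sqrt n}.
\end{equation}
\end{theorem}

Consequently, along any sequence of grids in $\cU_R$, a consistent sequence of roots exists, and any two such sequences coincide with probability tending to one.
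We call it the TML estimator and keep the notation $\hat\theta_n$.
Scoring from any consistent initial value converges to it with probability tending to one.

\begin{remark}
For one fixed grid, the expansion with remainder $o_p(1)$ is \cite[Theorem 3.1]{ms}.
Its proof uses second derivatives of $\wt S_U$ in $\theta$, and these are identified in \cite[Section 3.2]{ms} as the obstacle to an extension to growing grids.
Proposition \ref{prop:deriv} bounds them uniformly over all grids.
\end{remark}

\subsection{Asymptotics of TMLE when the points vary with the sample size}
\label{subsec:varying}
Let the grid $U_n$ be used at sample size $n$.
For a closed set $U_\infty\subset[0,\infty)$ containing $0$, we write $U_n\to U_\infty$ if
\[
\dist(u,U_n\cup\{0\})\to\dist(u,U_\infty)\quad\text{for every }u\ge0 .
\]
This is the Kuratowski convergence of closed sets.
Every sequence of grids has a convergent subsequence, by the Arzel\`a--Ascoli theorem applied to the distance functions.
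Let $V_\infty$ be the closed span of $\{e_u:|u|\in U_\infty\}$ in $L^2(P_{\theta_0})$.
Denote the projection of $S(\cdot;\theta_0)$ on $V_\infty$ by $\wt S_\infty$, and its covariance matrix by $\wt I_\infty$.

\begin{theorem}
\label{thm:limit}
Suppose that $U_n\to U_\infty$.\\
$(\mathrm{i})$ $\wt S_{U_n}(\cdot;\theta_0)\to\wt S_\infty$ in $L^2(P_{\theta_0})$, and hence $\wt I_{U_n}(\theta_0)\to\wt I_\infty$.\\
$(\mathrm{ii})$ If $U_\infty$ contains at least two positive points, then $U_n\in\cU_R$ for some $R$ and all large $n$, the matrix $\wt I_\infty$ is positive definite, and
\[
\sqrt n\,(\hat\theta_n-\theta_0)=\wt I_\infty^{-1}\frac1{\sqrt n}\sum_{j=1}^n\wt S_\infty(X_j)+o_p(1)\stackrel{d}{\to}N(0,\wt I_\infty^{-1}).
\]
$(\mathrm{iii})$ If $U_\infty=[0,\infty)$, then $\wt I_\infty=I(\theta_0)$. In all other cases $I(\theta_0)-\wt I_\infty$ is positive definite.
\end{theorem}

By (iii), efficiency holds either for all nonzero linear combinations of the parameters or for none of them.
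The main result turns this into a criterion on the grids.

\begin{theorem}
\label{thm:main}
Let $(U_n)$ be any sequence of grids, and consider the condition
\begin{equation}
\label{dense}
\lim_{n\to\infty}\dist(u,U_n)=0\quad\text{for every }u>0 .
\end{equation}
$(\mathrm{i})$ If \eqref{dense} holds, then the TML estimator $\hat\theta_n$ and the ML estimator $\tilde\theta_n$ satisfy
\[
\sqrt n\,(\hat\theta_n-\tilde\theta_n)=O_p\big(|I(\theta_0)-\wt I_{U_n}(\theta_0)|^{1/2}+n^{-1/2}\big)=o_p(1).
\]
$(\mathrm{ii})$ Conversely, assume that some compact subset of $(0,\infty)$ meets every $U_n$.
If there are estimators $\theta_n^*$ such that $\P(\wt S_{U_n,n}(\theta_n^*)=0)\to1$ and $\sqrt n\,(\theta_n^*-\theta_0)\stackrel{d}{\to}N(0,I(\theta_0)^{-1})$, then \eqref{dense} holds.
\end{theorem}

For equally spaced points the theorem reads as follows.

\begin{corollary}
\label{cor:equal}
Let $U_n=\{\tau_n,2\tau_n,\ldots,k_n\tau_n\}$. If
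\[
\tau_n\to0\quad\text{and}\quad k_n\tau_n\to\infty,
\]
then $\sqrt n\,(\hat\theta_n-\tilde\theta_n)=o_p(1)$.
Among sequences with $\sup_n\tau_n<\infty$ and $\inf_nk_n\tau_n>0$, both conditions are necessary for the existence of roots with this property.
\end{corollary}

For instance, $\tau_n=k_n^{-1/2}$ gives an efficient estimator for every $\theta_0$ and every sequence $k_n\to\infty$, whether $k_n$ is of order $\log\log n$ or of order $e^n$.
The gap between the corollary and \eqref{cond:ms} has a simple source.
The proof in \cite{ms} makes the mean of $\sup_\theta|\wt S_U(X;\theta)-S(X;\theta)|$ of smaller order than $n^{-1/2}$.
At $\theta_0$, however, the difference of the two scores is centered, so its normalized sum is negligible as soon as its variance tends to zero.
Theorem \ref{thm:uniform} allows us to make the comparison at $\theta_0$ only.

Theorem \ref{thm:limit} also covers the designs of the earlier sequential results.
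If $\tau_n\to0$ and $k_n\tau_n=K$, as in \cite{ko}, then $U_\infty=[0,K]$.
The TML estimator is then asymptotically normal without any upper bound on $k_n$, but it is inefficient in every direction.
The same is true for fixed $\tau$ and $k_n\to\infty$.

\begin{remark}
$(\mathrm{i})$ The class $\cU_R$ expresses exactly the non-degeneracy of $\wt I_{U_n}(\theta_0)$.
If no $\cU_R$ contains all but finitely many $U_n$, then a subsequence has a limit with at most one positive point, and $\wt I_\infty$ has rank at most two.
Likewise, if the assumption in Theorem \ref{thm:main} $(\mathrm{ii})$ on a compact subset fails, then $\wt I_{U_n}(\theta_0)\to0$ along a subsequence.
We make no claim about the roots in that case.\\
$(\mathrm{ii})$ For every sequence in $\cU_R$, convergent or not, $\sqrt n\,\wt I_{U_n}(\hat\theta_n)^{1/2}(\hat\theta_n-\theta_0)$ is asymptotically standard normal.
This follows from Theorem \ref{thm:limit} along subsequences, because $\wt I_U$ is Lipschitz near $\theta_0$ uniformly in $U$ by Proposition \ref{prop:deriv}.\\
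$(\mathrm{iii})$ Equivalence to the ML estimator is clearly kept if the data select one of finitely many sequences satisfying \eqref{dense}.
Thus the points may be divided by a consistent estimate of $\sigma$ rounded to a power of two.
General data-dependent grids are not covered.
\end{remark}

We end with the explicit GMM estimator. As for TMLE, the statement is local.

\begin{theorem}
\label{thm:gmm}
Let $U_n\in\cU_R$ for all large $n$, and let $\vartheta_n\stackrel{p}{\to}\theta_0$ at any rate.
There is $\delta'>0$, depending only on $C$ and $R$, such that with probability tending to one the criterion \eqref{gmm} is strictly convex on $\bar B_{\delta'}(\theta_0)$.
Its minimizer $\check\theta_n$ on this ball satisfies $\sqrt n\,(\check\theta_n-\hat\theta_n)=o_p(1)$.
In particular, $\sqrt n\,(\check\theta_n-\tilde\theta_n)=o_p(1)$ if and only if \eqref{dense} holds.
\end{theorem}

\appendix
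\section{Supplementary results and proofs for Subsection \ref{subsec:uniform}}
\label{app:A}
We put $\rho(x)=(1+x^2)^{1/2}$.
The letter $c$ stands for positive constants which may change from line to line. They never depend on $n$ or on the grid.

\subsection{Bounds for the density}
Tail bounds for derivatives up to the second order are given in \cite[Lemma 2.1]{matsui}.
We need higher orders, uniformly across $\alpha=1$.
The proof is a truncated version of the classical contour rotation (Zolotarev \cite[Chapter 2]{zolotarev}), and it will be used again in Appendix \ref{app:B}.

\begin{lemma}
\label{lem:density}
The density is infinitely differentiable on $\R\times\mathring\Theta$.
For every compact $C'\subset\mathring\Theta$ and every multi-index $m$ there is $c$ such that, on $\R\times C'$,
\[
f(x;\theta)\ge c^{-1}\rho(x)^{-1-\alpha},\qquad
|\partial_\theta^mf(x;\theta)|\le c\,\rho(x)^{-1-\alpha}(1+\log\rho(x))^{|m|}.
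\]
\end{lemma}

\begin{proof}
Let $f_*(y)=f_*(y;\alpha,\beta)$ be the density for $(\mu,\sigma)=(0,1)$.
All estimates below are uniform for $(\alpha,\beta)$ in compact subsets of $(0,2)\times(-1,1)$.
We have
\[
\psi(u)=u^\alpha+i\beta(1-\alpha)\tan\frac{\pi\alpha}2\,\log u\int_0^1u^{\alpha+t(1-\alpha)}dt ,
\]
and $(1-\alpha)\tan(\pi\alpha/2)$ is smooth on $(0,2)$.
Hence $\psi$ is smooth in $(\alpha,\beta)$ and holomorphic in $u\notin(-\infty,0]$.
On the half strip $\{\re u\ge0,\ -1\le\im u\le0\}$, each of its derivatives in $(\alpha,\beta)$ is $O(1+|u|^2)$, and $|\psi'(u)|\le c|u|^{\max(\alpha-1,0)}(1+\log|u|)$ for $|u|\ge1$.
Since $\re\psi(t)=t^\alpha$ for $t>0$, it follows that $\re\psi(u)\ge(\re u)^\alpha/2-c$ on the half strip.

Thus $f_*(y)=\pi^{-1}\re\int_0^\infty e^{-iuy-\psi(u)}du$ is smooth.
For $y>0$ we may move the path to the segment from $0$ to $-i$, followed by the horizontal half line from $-i$.
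On the half line $|e^{-iuy}|=e^{-y}$. Therefore
\begin{equation}
\label{laplace}
f_*(y)=F(y)+r(y),\qquad F(z)=\int_0^1e^{-tz}q(t)\,dt,
\end{equation}
where $r$ and all its derivatives in $(y,\alpha,\beta)$ are $O(e^{-y})$, and
\[
q(t)=\pi^{-1}\im e^{-\psi(-it)}=\pi^{-1}e^{-\re\psi(-it)}\sin\Big\{(1+\beta)\sin\frac{\pi\alpha}2\;t^\alpha\Big\}.
\]
This formula gives $|\partial^m_{\alpha,\beta}\,q(t)|\le c\,t^\alpha(1+|\log t|)^{|m|}$ on $(0,1]$, so that
\begin{equation}
\label{standard}
|\partial_y^j\partial_{\alpha,\beta}^mf_*(y)|\le c\,y^{-1-\alpha-j}(1+\log y)^{|m|},\qquad y\ge1 .
\end{equation}
It also gives $t^{-\alpha}q(t)\to q_0=\pi^{-1}(1+\beta)\sin(\pi\alpha/2)>0$ as $t\to0$, so that
\begin{equation}
\label{sector}
z^{1+\alpha}F(z)\to q_0\Gamma(1+\alpha)\qquad\text{as }|z|\to\infty,\ |\arg z|\le\pi/4 .
\end{equation}
The left tail is covered by $f_*(-y;\alpha,\beta)=f_*(y;\alpha,-\beta)$.

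In particular $f_*$ is positive outside a compact set.
Its convolution with itself is then positive everywhere, and by stability so is $f_*$.
Continuity and \eqref{sector} now yield the lower bound.
Finally, with $y=(x-\mu)/\sigma$, the derivative $\partial_\theta^mf$ is a linear combination with bounded coefficients of terms $y^l\partial_y^j\partial_{\alpha,\beta}^{m'}f_*(y)$, where $l\le j$ and $|m'|\le|m|$.
The upper bound follows from \eqref{standard}.
\end{proof}

\subsection{Bounds for the projection}
For $s\in\R$, let $H^s$ be the Sobolev space of Fourier transforms $\phi(u)=\int e^{iux}p(x)dx$ with norm $\|\phi\|_{H^s}=\|\rho^sp\|_{L^2(\R)}$.
Let $\cL_s$ be the space of functions with finite norm $\|h\|_{\cL_s}=\|\rho^{-s}h\|_{L^2(\R)}$.
The two spaces are dual to each other under the pairing
\[
[h,\phi]=\int h(x)p(x)\,dx .
\]
For $s>1/2$ we have $e_u\in\cL_s$ and $[e_u,\phi]=\phi(u)$. Moreover,
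\begin{equation}
\label{localsup}
\int\sup_{|v-u|\le2}|\phi(v)|^2du\le c\,\|\phi\|_{H^s}^2,\qquad s>1/2,
\end{equation}
as one sees by summing the Sobolev inequality over unit intervals.
By Lemma \ref{lem:density}, uniformly for $\theta$ in compact sets and $\vep\in\R$,
\begin{equation}
\label{equiv}
c^{-1}\|h\|_{\cL_{s-\vep}}\le\|\rho^\vep h\|_\theta\le c\,\|h\|_{\cL_{s-\vep}},\qquad s=(1+\alpha)/2 .
\end{equation}
Thus $0<\alpha<2$ corresponds to $1/2<s<3/2$.
We first construct one projection on $V_U$, not orthogonal in general, which is bounded throughout this range.

\begin{lemma}
\label{lem:Q}
For every grid there are functions $b_\lambda\in\bigcap_{s<3/2}H^s$, $\lambda\in\Lambda$, such that the operators
\[
T\phi=\sum_{\lambda\in\Lambda}\phi(\lambda)b_\lambda,\qquad Qh=\sum_{\lambda\in\Lambda}[h,b_\lambda]e_\lambda
\]
have the following properties.\\
$(\mathrm{i})$ $Q$ is a projection on $V_U$, and $[Qh,\phi]=[h,T\phi]$.\\
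$(\mathrm{ii})$ $|T\phi(u)|\le\max\{|\phi(\lambda)|:\lambda\in\Lambda,\ |\lambda-u|\le2\}$, where $\max\emptyset=0$.\\
$(\mathrm{iii})$ The norms of $T$ on $H^s$ and of $Q$ on $\cL_s$ are bounded uniformly over all grids and over $s$ in any compact subset of $(1/2,3/2)$.
\end{lemma}

\begin{proof}
Let $\Lambda'=\{j\in\Z:\dist(j,\Lambda)\ge1/2\}$.
The nodes $\Lambda\cup\Lambda'$ divide $\R$ into intervals $J$ of length at most $2$.
Let $b_\lambda$ be the continuous function, linear on each $J$, which equals $1$ at $\lambda$ and $0$ at all other nodes.
It belongs to $H^s$ for $s<3/2$, and (i) and (ii) are immediate.
By duality and interpolation, it suffices to prove (iii) for $T$ and one $s$ at a time.

Let $A$ be the orthogonal projection in $L^2(\R)$ which replaces a function by its mean on each $J$.
We claim that $A$ is bounded on $H^t$ for $|t|<1/2$, uniformly in the nodes.
For $0<t<1/2$ put
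\[
|\zeta|_{t,J}^2=\int_J\int_J\frac{|\zeta(u)-\zeta(v)|^2}{|u-v|^{1+2t}}\,du\,dv ,
\]
so that $\|\zeta\|_{H^t}^2$ is equivalent to $\|\zeta\|_{L^2}^2+|\zeta|_{t,\R}^2$.
For $J=(0,1)$, the fractional Hardy inequality \cite[Chapter 1, Theorem 11.2]{lm} states that
\[
\int_J|w(u)|^2\dist(u,\partial J)^{-2t}du\le c\,\big(\|w\|_{L^2(J)}^2+|w|_{t,J}^2\big).
\]
If $w$ has mean zero on $J$, then $\|w\|_{L^2(J)}\le|w|_{t,J}$ by Jensen's inequality, so the first term on the right can be dropped.
The resulting inequality is invariant under translation and scaling, and so it holds on every bounded interval with the same constant.
We apply it to $w=\zeta-A\zeta$.
Separating the pairs $(u,v)$ that lie in the same interval from the other pairs, we get
\begin{align*}
|w|_{t,\R}^2&\le\sum_J|\zeta|_{t,J}^2+4\sum_J\int_J|w(u)|^2\int_{\R\setminus J}\frac{dv}{|u-v|^{1+2t}}\,du\\
&\le\sum_J|\zeta|_{t,J}^2+\frac4t\sum_J\int_J|w(u)|^2\dist(u,\partial J)^{-2t}du
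\le c\sum_J|\zeta|_{t,J}^2\le c\,|\zeta|_{t,\R}^2 .
\end{align*}
This proves the claim for $0<t<1/2$. The case $t=0$ is trivial, and negative $t$ follows by duality because $A$ is self-adjoint.

Let $L$ denote piecewise linear interpolation at all the nodes, and let $\phi$ be a Schwartz function.
Then $(L\phi)'=A\phi'$, and $\|L\phi\|_{L^2}\le c\|\phi\|_{H^s}$ by \eqref{localsup}.
Since $|s-1|<1/2$,
\[
\|L\phi\|_{H^s}\le c\,\big(\|L\phi\|_{L^2}+\|A\phi'\|_{H^{s-1}}\big)\le c\,\|\phi\|_{H^s}.
\]
Fix $\chi_0\in C_c^\infty(-1/2,1/2)$ with $\chi_0(0)=1$, and put $\chi=1-\sum_{j\in\Lambda'}\chi_0(\cdot-j)$.
Then $\chi=1$ on $\Lambda$ and $\chi=0$ on $\Lambda'$, so $T\phi=L(\chi\phi)$.
The functions $\chi,\chi',\chi''$ are bounded independently of the grid.
Hence multiplication by $\chi$ is uniformly bounded on $H^0$ and $H^2$, and therefore on $H^s$.
This gives (iii) for Schwartz functions, and by density for all $\phi\in H^s$.
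\end{proof}

Next we pass from $Q$ to the orthogonal projection.

\begin{proposition}
\label{prop:weighted}
Let $C'\subset\mathring\Theta$ be compact. There are $c>0$ and $0<\vep_0\le\min_{C'}\alpha/32$ such that
\[
\|\rho^\vep\,\Pi_{U,\theta}h\|_\theta\le c\,\|\rho^\vep h\|_\theta
\]
for every grid $U$, $\theta\in C'$, $0\le\vep\le\vep_0$ and $h$ with $\rho^\vep h\in L^2(P_\theta)$.
\end{proposition}

\begin{proof}
Put $a=\min_{C'}\min(\alpha,2-\alpha)/8$. For complex $z$ with $|\re z|<2a$, define an operator on $L^2(P_\theta)$ by
\[
Q_zh=\rho^zQ(\rho^{-z}h)=\sum_{\lambda\in\Lambda}[\rho^{-z}h,b_\lambda]\,\rho^ze_\lambda .
\]
The number $(1+\alpha)/2-\re z$ stays in $[1/2+2a,3/2-2a]$.
Hence $Q_z$ is a holomorphic family of finite rank operators.
By \eqref{equiv} and Lemma \ref{lem:Q}, $\|Q_z\|\le K$ with $K\ge1$ depending only on $C'$.
Cauchy's estimate gives $\|Q_\vep-Q_{-\vep}\|\le2K\vep/a$ for $0\le\vep<a$.
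We take $\vep_0=a/(4K)$, so that this norm is at most $1/2$ for $\vep\le\vep_0$.

Let $v=\Pi_{U,\theta}h$ and $w=\rho^\vep v$.
Then $w\in L^2(P_\theta)$ because $v$ is bounded, and $Q_\vep w=w$ because $Qv=v$.
The function $\rho^\vep Q_{-\vep}w=Q(\rho^{\vep}w)$ lies in $V_U$, so it is orthogonal to $h-v$.
Consequently,
\[
\tfrac12\|w\|_\theta^2\le|\langle w,Q_{-\vep}w\rangle_\theta|
=|\langle\rho^\vep h,Q_{-\vep}w\rangle_\theta|\le K\|\rho^\vep h\|_\theta\|w\|_\theta ,
\]
which is the assertion with $c=2K$.
\end{proof}

\begin{proposition}
\label{prop:deriv}
There are $\delta_0,c>0$, depending only on $C$, such that for every grid, every $\theta_0\in C$ and all $\theta,\vartheta\in B:=\bar B_{\delta_0}(\theta_0)$,
\[
\|\partial^m\Psi_i(\cdot;\theta,\vartheta)\|_{\theta_0}\le c,\qquad |m|\le6,\ i=1,\ldots,4 .
\]
Here $\Psi_i$ is the $i$-th element of $\Psi$ and $\partial^m$ is a derivative in $(\theta,\vartheta)\in\R^8$.
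Moreover, $\wt I_U$ and its first derivatives are bounded by $c$ on $B$.
\end{proposition}

\begin{proof}
Let $C'\subset\mathring\Theta$ be the closed $\delta_1$-neighborhood of $C$ for a small $\delta_1>0$.
Take $\vep_0$ from Proposition \ref{prop:weighted}, and put $\eta=\vep_0/7$ and $\delta_0=\min(\delta_1,\eta/3)$.
The indices of two points of $B$ differ by at most $2\eta/3$. Thus Lemma \ref{lem:density} gives
\begin{equation}
\label{ratio}
|\partial_\theta^jf(x;\theta)|\le c\,\rho(x)^\eta f(x;\vartheta),\qquad \theta,\vartheta\in B,\ 0\le|j|\le7 ,
\end{equation}
and also $\|\rho^{8\eta}\|_\vartheta\le c$.

Let $v=v(x;\theta,\vartheta)$ be the $i$-th element of $\gamma_\theta(\theta)\Sigma(\vartheta)^{-1}(g(x)-\gamma(\vartheta))$.
It is the image of $f_{\theta_i}(\cdot;\theta)/f(\cdot;\vartheta)$ under $\Pi_{U,\vartheta}$, that is,
\[
\int v\,e_\lambda f(x;\vartheta)\,dx=\int e_\lambda f_{\theta_i}(x;\theta)\,dx,\qquad\lambda\in\Lambda .
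\]
For a fixed grid, $v$ is a trigonometric polynomial whose coefficients are smooth in $(\theta,\vartheta)$.
Hence $\partial^mv\in V_U$, and we may differentiate these equations under the integral sign. Leibniz's rule yields
\begin{equation}
\label{recursion}
\partial^mv=\Pi_{U,\vartheta}\bigg[\frac{\partial^mf_{\theta_i}(\cdot;\theta)}{f(\cdot;\vartheta)}
-\sum_{j\le m,\,j\ne m}\binom mj\,\partial^jv\;\frac{\partial^{m-j}f(\cdot;\vartheta)}{f(\cdot;\vartheta)}\bigg].
\end{equation}
By \eqref{ratio}, the function in brackets is bounded by $c\rho^\eta(1+\sum_{|j|<|m|}|\partial^jv|)$.
Proposition \ref{prop:weighted} with $\vep=(7-|m|)\eta$ and induction on $|m|$ therefore give
\[
\|\rho^{(7-|m|)\eta}\,\partial^mv\|_\vartheta\le c,\qquad|m|\le6 .
\]

Now $\Psi_i=v-\int vf(x;\theta)dx$.
The derivatives of the integral up to order six are bounded, by Leibniz's rule, \eqref{ratio} and the last display.
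Hence $\|\rho^\eta\partial^m\Psi_i\|_\vartheta\le c$ for $|m|\le6$.
Since $f(x;\theta_0)\le c\rho(x)^\eta f(x;\vartheta)$, the first assertion follows.
The second follows from the same bound and \eqref{ratio}, applied to $\wt I_U(\theta)=\int\Psi(x;\theta,\theta)f_\theta(x;\theta)^\top dx$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}
We first transfer Proposition \ref{prop:deriv} to the sample. This step holds for every grid.

\begin{lemma}
\label{lem:sample}
There is $c$, depending only on $C$, such that for every grid, $\theta_0\in C$ and $n$ one can find a random variable $W_n\ge0$ with $\E_{\theta_0}[W_n^2]\le c$ and, for all $\theta,\vartheta\in B$,
\begin{gather}
|\Psi_n(\theta_0,\theta_0)|\le n^{-1/2}W_n,\qquad
|\Psi_n(\theta_0,\vartheta)-\Psi_n(\theta_0,\theta_0)|\le n^{-1/2}W_n|\vartheta-\theta_0|,\label{sample1}\\
|\partial_\theta\Psi_n(\theta,\vartheta)+\wt I_U(\theta_0)|+|\partial_\vartheta\Psi_n(\theta,\vartheta)|
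\le c\,(|\theta-\theta_0|+|\vartheta-\theta_0|)+n^{-1/2}W_n.\label{sample2}
\end{gather}
\end{lemma}

\begin{proof}
Write $\Psi_n=M+n^{-1/2}Z_n$, where
\[
M(\theta,\vartheta)=\E_{\theta_0}[\Psi(X;\theta,\vartheta)]=\gamma_\theta(\theta)\Sigma(\vartheta)^{-1}(\gamma(\theta_0)-\gamma(\theta)).
\]
We have $M(\theta_0,\vartheta)=0$ for all $\vartheta$, and $\partial_\theta M(\theta_0,\theta_0)=-\wt I_U(\theta_0)$.
By Proposition \ref{prop:deriv}, the second derivatives of $M$ are bounded by $c$ on $B\times B$.
Thus \eqref{sample1} and \eqref{sample2} hold with
\[
W_n=\sup_{B\times B}\big(|Z_n|+|\partial_\theta Z_n|+|\partial_\vartheta Z_n|\big).
\]
Each $\partial^mZ_n$ is a normalized sum of centered i.i.d.\ vectors, so $\E_{\theta_0}|\partial^mZ_n(\theta,\vartheta)|^2\le c$ for $|m|\le6$.
Since $6>1+8/2$, the Sobolev embedding on the convex set $B\times B\subset\R^8$ gives
\[
\E_{\theta_0}[W_n^2]\le c\sum_{|m|\le6}\int_{B\times B}\E_{\theta_0}|\partial^mZ_n(\theta,\vartheta)|^2\,d\theta\,d\vartheta\le c .\qedhere
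\]
\end{proof}

Put $r_n(\theta)=|\theta-\theta_0|+n^{-1/2}W_n$. On the diagonal $\theta=\vartheta$ the lemma gives, for every grid,
\begin{equation}
\label{diagonal}
|\wt S_{U,n}(\theta)|+|\partial_\theta\wt S_{U,n}(\theta)+\wt I_U(\theta_0)|\le c\,r_n(\theta),\qquad\theta\in B .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
For $u\neq u'$ the matrix $\wt I_{\{u,u'\}}(\theta)$ is positive definite and continuous in $(u,u',\theta)$.
By compactness and monotonicity in $U$, there is $\kappa>0$, depending only on $C$ and $R$, such that all eigenvalues of $\wt I_U(\theta)$ are at least $\kappa$ for $U\in\cU_R$ and $\theta\in B$.
By Proposition \ref{prop:deriv}, $\wt I_U^{-1}$ and its first derivatives are then uniformly bounded on $B$.
We have
\[
\partial_\theta\Phi(\theta)=\wt I_U(\theta)^{-1}\big\{\wt I_U(\theta)+\partial_\theta\wt S_{U,n}(\theta)\big\}
+\big(\partial_\theta\wt I_U(\theta)^{-1}\big)\wt S_{U,n}(\theta).
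\]
Hence \eqref{diagonal} provides $c_1\ge1$, depending only on $C$ and $R$, such that
\begin{equation}
\label{contraction}
|\partial_\theta\Phi(\theta)|\le c_1r_n(\theta)\quad(\theta\in B),\qquad|\Phi(\theta_0)-\theta_0|\le c_1n^{-1/2}W_n .
\end{equation}

Take $\delta=\min\{\delta_0,1/(4c_1)\}$ and $D_n=\{c_1n^{-1/2}W_n\le\delta/2\}$.
Chebyshev's inequality gives $\P_{\theta_0}(D_n^c)\le c/n$.
On $D_n$ we have $|\partial_\theta\Phi|\le1/2$ in $\bar B_\delta(\theta_0)$ and $|\Phi(\theta_0)-\theta_0|\le\delta/2$.
So $\Phi$ is a contraction of this ball into itself with constant $1/2$.
Its fixed points are the zeros of $\wt S_{U,n}$, which proves (i).

On $D_n$ we further have $|\hat\theta_n-\theta_0|\le2|\Phi(\theta_0)-\theta_0|\le2c_1n^{-1/2}W_n$.
Applying \eqref{contraction} on the segment from $\theta_0$ to $\hat\theta_n$, we obtain
\[
|\hat\theta_n-\theta_0-\wt I_U(\theta_0)^{-1}\wt S_{U,n}(\theta_0)|=|\Phi(\hat\theta_n)-\Phi(\theta_0)|\le c\,W_n^2/n .
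\]
Multiplying by $\sqrt n$ and taking expectations proves (ii).
\end{proof}

\section{Supplementary results and proofs for Subsection \ref{subsec:varying}}
\label{app:B}
In this appendix, inner products, projections and information matrices are taken at $\theta_0$, which is omitted from the notation.
We need two lemmas.
The first shows in particular that points which merge, or which escape to zero or infinity, contribute no additional information in the limit.

\begin{lemma}
\label{lem:continuity}
Let $h$ be an element of the vector $S(\cdot;\theta_0)$. If $U_n\to U_\infty$, then $\Pi_{U_n}h$ converges in $L^2(P_{\theta_0})$ to the projection of $h$ on $V_\infty$.
\end{lemma}

\begin{proof}
Write $\Pi_n=\Pi_{U_n}$ and $h=v+w$, where $v\in V_\infty$ and $w\perp V_\infty$ are real.
If $|u|\in U_\infty$, then $e_u$ is a limit of exponentials in $V_{U_n}$ by dominated convergence.
Hence $\Pi_nv\to v$, and it remains to prove $\Pi_nw\to0$.

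Let $s=(1+\alpha_0)/2$ and $\phi(u)=\int e^{iux}w(x)f(x;\theta_0)dx$.
By Lemma \ref{lem:density}, $\phi\in H^s$. The function $\phi$ is continuous and vanishes whenever $|u|\in U_\infty$.
Let $T_n$ be the operator of Lemma \ref{lem:Q} for $U_n$.
Every accumulation point of a sequence $u_n\in U_n$ lies in $U_\infty$, so Lemma \ref{lem:Q} (ii) shows that $T_n\phi\to0$ pointwise.
By \eqref{localsup} and dominated convergence, $T_n\phi\to0$ in $L^2(\R)$.
Since $T_n\phi$ is bounded in $H^s$, H\"older's inequality gives $T_n\phi\to0$ in $H^{s-\vep_0}$.

By Proposition \ref{prop:weighted}, \eqref{equiv} and the logarithmic growth of $h$, the sequence $\Pi_nh$ is bounded in $\cL_{s-\vep_0}$.
Lemma \ref{lem:Q} (i) now yields
\[
\langle\Pi_nh,w\rangle=[\Pi_nh,\phi]=[\Pi_nh,T_n\phi]\to0 .
\]
Therefore $\|\Pi_nw\|^2=\langle\Pi_nh,w\rangle-\langle\Pi_nv,w\rangle\to-\langle v,w\rangle=0$.
\end{proof}

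\begin{lemma}
\label{lem:gap}
Let $\bfa\in\R^4\setminus\{0\}$ and $h=\bfa^\top S(\cdot;\theta_0)$.
For every non-empty open interval $J\subset(0,\infty)$ there is $\phi\in C_c^\infty(J)$ with $[h,\phi]\ne0$.
\end{lemma}

\begin{proof}
The tempered distribution $\phi\mapsto[h,\phi]$ is the Fourier transform $\hat h(u)=(2\pi)^{-1}\int e^{-iux}h(x)dx$.
We claim that it is a real analytic function on $\R\setminus\{0\}$.
This property is not affected by an affine change of $x$, so in proving it we may take
\[
h=\mathcal Df_*/f_*,\qquad\mathcal D=d_1\partial_y+d_2(1+y\partial_y)+d_3\partial_\alpha+d_4\partial_\beta,
\]
with real coefficients $d_i$.

Let $F$ be as in \eqref{laplace}, and put $h_+=\mathcal DF/F$.
Both $F$ and $\mathcal DF$ are entire, real on $\R$, and $O(1+|z|)$ for $\re z\ge0$.
By \eqref{sector}, for large $y_0$ the function $h_+$ is holomorphic and of polynomial growth on the closed sector $\{y_0+z:|\arg z|\le\pi/4\}$.
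By \eqref{laplace}, $h(y)-h_+(y)=O(e^{-y/2})$ as $y\to\infty$.
Thus $h{\bf 1}_{[0,\infty)}-h_+{\bf 1}_{[y_0,\infty)}$ decays exponentially, and its Fourier transform is analytic on $\R$.

For $u,\vep>0$, Cauchy's theorem gives
\[
\int_{y_0}^\infty e^{-(\vep+iu)y}h_+(y)\,dy=\int_{y_0+e^{-i\pi/4}[0,\infty)}e^{-(\vep+iu)z}h_+(z)\,dz .
\]
As $\vep\to0$, the left-hand side converges in the sense of distributions to $2\pi$ times the Fourier transform of $h_+{\bf 1}_{[y_0,\infty)}$.
The right-hand side converges locally uniformly in $u>0$ to the same integral with $\vep=0$, which is holomorphic for $|\arg u|<\pi/4$.
So the Fourier transform of $h{\bf 1}_{[0,\infty)}$ is analytic on $(0,\infty)$, and also on $(-\infty,0)$ because $h$ is real.
The function $h{\bf 1}_{(-\infty,0)}$ is treated by the reflection $(y,\beta)\mapsto(-y,-\beta)$. This proves the claim.

Suppose now that $\hat h$ vanishes on $J$.
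Then it vanishes on $(0,\infty)$ by analyticity, and on $(-\infty,0)$ because $h$ is real.
Hence $\hat h$ is supported at the origin and $h$ is a polynomial.
Since $h$ grows at most logarithmically and has mean zero, $h=0$.
This contradicts $\bfa^\top I\bfa>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
Part (i) is Lemma \ref{lem:continuity}.

In (ii), two distinct positive points of $U_\infty$ are limits of points of $U_n$, so $U_n\in\cU_R$ for some $R$ and all large $n$.
The eigenvalues of $\wt I_{U_n}$, and hence those of $\wt I_\infty$, are at least $\kappa$.
The function $\wt S_{U_n}-\wt S_\infty$ is centered and tends to zero in $L^2(P_{\theta_0})$. Thus, for any limit set $U_\infty$,
\begin{equation}
\label{clt}
\sqrt n\,\wt S_{U_n,n}(\theta_0)=\frac1{\sqrt n}\sum_{j=1}^n\wt S_\infty(X_j)+o_p(1)\stackrel{d}{\to}N(0,\wt I_\infty).
\end{equation}
Together with \eqref{expansion} this proves (ii).

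For (iii), suppose first that $U_\infty=[0,\infty)$.
If $w\perp V_\infty$, then the integrable function $wf(\cdot;\theta_0)$ has Fourier transform zero.
Hence $V_\infty=L^2(P_{\theta_0})$ and $\wt I_\infty=I$.
Otherwise the closed set $U_\infty$ misses an open interval $J\subset(0,\infty)$.
For $\phi\in C_c^\infty(J)$, the functional $[\,\cdot\,,\phi]$ is continuous on $L^2(P_{\theta_0})$ by \eqref{equiv}.
It vanishes at each $e_u$ with $|u|\in U_\infty$, and so on $V_\infty$.
By Lemma \ref{lem:gap}, $\bfa^\top S\notin V_\infty$ for $\bfa\ne0$. Therefore
\[
\bfa^\top(I-\wt I_\infty)\bfa=\|\bfa^\top(S-\wt S_\infty)\|^2>0 ,
\]
as required.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:equal}}
Condition \eqref{dense} is equivalent to $U_n\to[0,\infty)$.

$(\mathrm{i})$ By Theorem \ref{thm:limit}, $U_n\in\cU_R$ for large $n$ and $\wt I_{U_n}\to I$.
By Lemma \ref{lem:density}, the derivatives of $S$ in $\theta$ up to order two are bounded on $C$ by $c(1+\log\rho)^3$.
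In particular, $n^{-1}\sum_j\partial_\theta S(X_j;\theta_0)=-I+O_p(n^{-1/2})$.
A second order Taylor expansion of the likelihood equation then shows that the remainder in \eqref{mle} is $O_p(n^{-1/2})$.
Combining this with \eqref{expansion}, we get
\[
\sqrt n\,(\hat\theta_n-\tilde\theta_n)=\frac1{\sqrt n}\sum_{j=1}^n\big(\wt I_{U_n}^{-1}\wt S_{U_n}-I^{-1}S\big)(X_j;\theta_0)+O_p(n^{-1/2}).
\]
The summands are centered. Since $\E_{\theta_0}[\wt S_{U_n}S^\top]=\wt I_{U_n}$, their covariance matrix is
\[
\wt I_{U_n}^{-1}-I^{-1}=\wt I_{U_n}^{-1}(I-\wt I_{U_n})I^{-1}.
\]
This proves (i).

$(\mathrm{ii})$ Suppose that \eqref{dense} fails. Then, along a subsequence, $U_n\to U_\infty\ne[0,\infty)$.
Inequality \eqref{diagonal} holds for every grid, and $\theta_n^*-\theta_0=O_p(n^{-1/2})$. Hence
\[
\wt I_{U_n}\sqrt n\,(\theta_n^*-\theta_0)=\sqrt n\,\wt S_{U_n,n}(\theta_0)+o_p(1).
\]
We compare the limit laws of the two sides, using Theorem \ref{thm:limit} (i) and \eqref{clt}.
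This gives $\wt I_\infty I^{-1}\wt I_\infty=\wt I_\infty$, that is,
\[
\wt I_\infty I^{-1}(I-\wt I_\infty)=0 .
\]
By Theorem \ref{thm:limit} (iii) the last factor is invertible, so $\wt I_\infty=0$.
On the other hand, $U_\infty$ contains a point $u>0$ by assumption, and the location score $S_1$ satisfies
\[
\E_{\theta_0}[S_1(X;\theta_0)e^{iuX}]=iu\,\varphi(u;\theta_0)\ne0 .
\]
Thus $S_1$ is not orthogonal to $V_\infty$, and $\wt I_\infty\neq0$. This contradiction proves (ii).

For the corollary, note that equally spaced grids satisfy \eqref{dense} if and only if $\tau_n\to0$ and $k_n\tau_n\to\infty$.
Moreover, if $b=\inf_nk_n\tau_n>0$, then each grid meets $[b,\,b+\sup_n\tau_n]$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:gmm}}
The Hessian of $G_n$ is $-2\partial_\theta\Psi_n(\theta,\vartheta_n)$.
Choose $\delta'\le\delta_0$ with $c\delta'\le\kappa/4$, where $c$ is the constant in \eqref{sample2} and $\kappa$ is as in the proof of Theorem \ref{thm:uniform}.
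With probability tending to one, all eigenvalues of the Hessian are then at least $\kappa$ on $\bar B_{\delta'}(\theta_0)$.
By \eqref{sample1},
\[
\Psi_n(\theta_0,\vartheta_n)=\wt S_{U_n,n}(\theta_0)+o_p(n^{-1/2})=O_p(n^{-1/2}).
\]
Strong convexity gives $\check\theta_n-\theta_0=O_p(n^{-1/2})$.
So, with probability tending to one, $\check\theta_n$ is an interior point and $\Psi_n(\check\theta_n,\vartheta_n)=0$.
Integrating \eqref{sample2} along the segment from $\theta_0$ to $\check\theta_n$ yields
\[
\wt I_{U_n}(\check\theta_n-\theta_0)=\wt S_{U_n,n}(\theta_0)+o_p(n^{-1/2}).
\]
Comparison with \eqref{expansion} proves $\sqrt n\,(\check\theta_n-\hat\theta_n)=o_p(1)$.
The last assertion follows from Theorem \ref{thm:main} and \eqref{mle}.\hfill$\square$

\end{document}
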